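# Haplotype Assembly at High Noise: Sharp Limits for Non-Adaptive Read Designs with Few Repeated Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many reads can be saved in haplotype assembly by choosing their positions instead of sampling them at random. Each read covers two of $n$ SNPs, each entry is flipped with probability $p$, and an expected fraction $D$ of the SNPs may be phased wrongly. We let $n\to\infty$ and then $p\to1/2$, and consider all non-adaptive designs that read each pair of SNPs $o((1-2p)^{-4})$ times. The least number of reads is $(\kappa(D)+o(1))\,n/(1-2p)^4$, where $\kappa$ is given by an explicit variational formula. The necessary condition follows from a local mean-field inequality that assumes neither randomness nor large girth of the design. The sufficient condition is met by bipartite designs with a linear-time decoder. In this limit and this class of designs, uniformly random reads attain the optimal constant when $D\le0.05$. They fail to attain it when $D\ge0.2$, and lose an unbounded factor as $D\to1/2$.

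## I. Introduction

The two copies of a chromosome in a diploid organism differ at a sparse set of sites, called single nucleotide polymorphisms (SNPs). The variants on one copy form a haplotype. A paired-end read reports a few of these variants, possibly with errors, without saying which copy it came from. Haplotype assembly is the task of combining many such reads to determine which variants lie together.

Si, Vikalo and Vishwanath [1] treated this task as joint source-channel coding. For reads covering two uniformly random SNPs, they obtained an $\Omega(n)$ lower bound on the number of reads from Fano's inequality. They also showed that spectral partitioning has a vanishing error fraction with $O(n\ln n)$ noisy reads. In discussing the gap between such bounds, they suggested that a more systematic way of reading might need fewer reads.

For exact recovery from noisy reads, sharp thresholds of order $n\ln n$ have since been found, both for uniform sampling [2], [3] and for limited insert sizes [4], [5]. With only linearly many reads, the relevant quantity is the error fraction. Uniform reads beat random guessing above a known threshold [6]. In the Gaussian and large-degree models related to uniform sampling, accuracy is governed by a scalar fixed-point equation [7], [8]. Behne and Reeves [9] and Guionnet et al. [10] extended the Gaussian theory to a prescribed block profile of noise levels. These results evaluate a given ensemble and do not bound what another placement of reads could achieve.

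For arbitrary graphs, the closest results are the information-percolation bounds of Polyanskiy and Wu [11] and of Abbe and Boix-Adserà [12]. They replace noise by erasures, which locates the threshold for uniform reads but overestimates the accuracy above it. For erasure codes, Sanghavi [13] showed that the best design depends on the fraction of symbols to be recovered. A similar dependence appears here.

In this paper, we find the optimal number of reads for every fixed error fraction, including the leading constant, in the high-noise limit. The lower bound covers every non-adaptive design in which no pair is heavily repeated, whatever its degrees, short cycles or geometry. We then show that no such design improves on the uniform sampling of [1] when the target error is at most 5%.

Section II sets up the model. Section III gives matching necessary and sufficient conditions for systematic reading, and Section IV does so for uniform reading. Section V compares the two, and Section VI concludes.

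## II. Problem Formulation

We use the noise model of [1]. The haplotype $\mathbf h\in\{\pm1\}^n$ and the chromosome memberships $\mathbf c\in\{\pm1\}^m$ are independent and uniform. Read $i$ covers two distinct sites $u,v$. It reports $c_ih_u$ and $c_ih_v$, each flipped independently with probability $p<1/2$. The product of the two reported entries is the *parity*

$$y_i=h_uh_vz_i,\qquad z_i\in\{\pm1\},\qquad \mathbb E z_i=\varepsilon:=(1-2p)^2,$$

where the $z_i$ are independent. The first entries of the reads are uniform and independent of $(\mathbf h,\mathbf y)$, so a decoder loses nothing by keeping only $\mathbf y$.

A *design* is the multigraph on $\{1,\dots,n\}$ with one edge for each read. All designs are non-adaptive: they may be random, but they are independent of $\mathbf h$, $\mathbf c$ and the noise. A design has *multiplicity* $M$ if no pair is read more than $M$ times. We measure its size by

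$$\rho=m\varepsilon^2/n .$$

Since $\mathbf h$ and $-\mathbf h$ describe the same pair of chromosomes, the *error fraction* of an estimate $\hat{\mathbf h}\in\{\pm1\}^n$ is

$$\frac1n\,\mathbb E\min\{d_H(\hat{\mathbf h},\mathbf h),\,d_H(\hat{\mathbf h},-\mathbf h)\}=\frac12-\frac{\mathbb E|\langle\hat{\mathbf h},\mathbf h\rangle|}{2n},$$

where $d_H$ is the Hamming distance.

Our results are expressed through two functions. For $s\ge0$ and a standard normal $Z$, let

$$a(s)=\mathbb E\,\mathrm{sgn}(s+\sqrt sZ)=\Pr\{|Z|\le\sqrt s\},\qquad q(s)=\mathbb E\tanh(s+\sqrt sZ).$$

For $D\in(0,1/2)$, define $s_D$ by $a(s_D)=1-2D$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. The next two lemmas collect standard facts and are proved in Appendices A and B.

**Lemma 1.** *The functions $a$ and $q$ are strictly concave and increase from $0$ to $1$. For $s>0$,*

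$$a'(s)=\frac{e^{-s/2}}{\sqrt{2\pi s}},\qquad q(s)<s,\qquad -q''(s)\ge\frac{q'(s)}2,\qquad q'(s)\le\frac\pi2a'(s),$$

$$\frac{e^{-s/2}}{\sqrt{1+s}}\le1-q(s)\le\frac\pi2\,(1-a(s)).\tag{1}$$

**Lemma 2.** *Let $\xi$ be a uniform sign. Given $\xi$, let $y_1,\dots,y_d$ be independent signs with means $\xi b_i$, where the $b_i$ are known and $|b_i|\le\varepsilon\le1/2$. Put $S=\sum_ib_i^2$ and $X=\mathbb E[\xi\mid y_1,\dots,y_d]$. Then*

$$\big|\mathbb E|X|-a(S)\big|\le C\sqrt\varepsilon,\qquad\big|\mathbb EX^2-q(S)\big|\le C\sqrt\varepsilon .$$

## III. Systematic Reading

For $\mu\in(0,1)$ and $s,t>0$, define

$$g(s)=\frac{a(s)-\mu}{s},\qquad F_\mu(s,t)=g(s)q(t)+g(t)q(s),\qquad K(\mu)=\sup_{s,t>0}F_\mu(s,t).$$

The function $g$ is negative near zero, positive for large $s$, and tends to zero at infinity. Also $F_\mu(s,t)\to g(s)$ as $t\to\infty$. Hence

$$0<\max g\le K(\mu)\le2\max g<\infty.\tag{2}$$

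The optimal constant is

$$\boxed{\;\kappa(D)=\sup_{0<\mu<1}\frac{1-2D-\mu}{K(\mu)}\;}\tag{3}$$

Since $K(\mu)\ge g(s_D)$, we have $\kappa(D)\le s_D$.

**Theorem 3.** *Fix $D\in(0,1/2)$ and $\gamma>0$. There is $\eta=\eta(D,\gamma)>0$ such that the following hold for every $p<1/2$ with $\varepsilon^2\le\eta^4$ and all sufficiently large $n$.*

1. *A non-adaptive design of multiplicity $M\le\eta^4/\varepsilon^2$ allows error fraction at most $D$ only if*
$$m\ge(\kappa(D)-\gamma)\,n/\varepsilon^2.$$
2. *There is a non-adaptive design of multiplicity one with*
$$m\le(\kappa(D)+\gamma)\,n/\varepsilon^2$$
*and a decoder with error fraction at most $D$. For fixed $p,D,\gamma$, the decoder uses $O(n)$ arithmetic operations.*

At this scale the average SNP is covered by order $\varepsilon^{-2}$ reads. The condition on $M$ says that a single pair takes only a small share of that number. The two parts are proved in the next two subsections.

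### A. Necessary Condition for Recovery

The reads covering a site $u$ need not behave like independent observations of $h_u$. Their other endpoints may be strongly correlated given the remaining data. We remove this dependence by revealing a small random set of SNPs, following the pinning method of Montanari [14].

Fix a deterministic design of multiplicity $M$, and let $\varepsilon\le1/2$ and $0<\delta\le1$. Give each site $v$ an independent exponential clock $U_v$ of mean one, and draw $\tau$ uniformly from $[\delta,2\delta]$. A genie reveals $\tau$ and all pairs $(v,h_v)$ with $U_v\le\tau$. Let $X_u$ be the posterior mean of $h_u$ given $\mathbf y$ and the genie. If $d_u$ reads cover $u$, put

$$\alpha_u=\mathbb E|X_u|,\qquad Q_u=\mathbb EX_u^2,\qquad\lambda_u=\varepsilon^2d_u,\qquad s_u=\varepsilon^2\sum_{\text{reads }\{u,v\}}Q_v .$$

Note that $\sum_u\lambda_u=2\rho n$. The following inequality is an approximate inference analogue of Thompson's mean-field bound for ferromagnets [15].

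**Lemma 4.** *For every site $u$,*

$$\alpha_u\le a(s_u)+e_u,\qquad Q_u\le q(s_u)+e_u,\qquad e_u=C\Big(\delta+\sqrt\varepsilon+\sqrt{\lambda_uM\varepsilon^2/\delta}\Big).$$

*Proof.* Number the reads covering $u$ as $1,\dots,d$, with other endpoints $v_1,\dots,v_d$. Set $w_i=h_uy_i=h_{v_i}z_i$. For $\sigma\ge0$, let $\mathcal G_\sigma$ consist of the parities of all reads avoiding $u$, together with the pairs $(v,h_v)$ for which $v\ne u$ and $U_v\le\sigma$. Then $h_u$ is independent of $(\mathbf w,\mathcal G_\sigma)$.

The expected relative entropy of the law of $\mathbf w$ given $\mathcal G_\sigma$, with respect to the product of its marginals, is

$$T(\sigma)=\sum_{i=1}^dI(w_i;w_1,\dots,w_{i-1}\mid\mathcal G_\sigma).$$

To bound it, we use the strong data processing inequality for the binary symmetric channel [16]. If $\xi$ is a sign, and $z$ is a sign of mean $\varepsilon$ independent of $(\xi,V,B)$, then

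$$I(V;\xi z\mid B)\le\varepsilon^2I(V;\xi\mid B)=I(V;\tilde\xi\mid B).\tag{4}$$

Here $\tilde\xi$ equals $\xi$ with probability $\varepsilon^2$ and is erased otherwise, independently of everything else.

Apply (4) first to $w_i$. Then use it with the chain rule to replace $w_1,\dots,w_{i-1}$, one at a time, by independently erased copies $\tilde w_j$ of $h_{v_j}$, as in [11]. This gives

$$I(w_i;w_1,\dots,w_{i-1}\mid\mathcal G_\sigma)\le\varepsilon^2I(h_{v_i};\tilde w_1,\dots,\tilde w_{i-1}\mid\mathcal G_\sigma).$$

The erased copies reveal the sites independently, each with probability at most

$$1-(1-\varepsilon^2)^M\le1-e^{-\Delta},\qquad\Delta=2M\varepsilon^2.$$

By memorylessness, running the clocks for an extra time $\Delta$ reveals a stochastically larger set. Therefore

$$T(\sigma)\le\varepsilon^2\sum_{i=1}^d\big[H(h_{v_i}\mid\mathcal G_\sigma)-H(h_{v_i}\mid\mathcal G_{\sigma+\Delta})\big].$$

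Each entropy lies in $[0,\ln2]$, so the integral of each bracket over $\sigma\in[\delta,2\delta]$ telescopes to at most $\Delta\ln2$. Hence

$$\mathbb E\,T(\tau)\le2\lambda_uM\varepsilon^2/\delta .$$

Consider the modified experiment in which, given $(\tau,\mathcal G_\tau)$, the $w_i$ are independent with their original means

$$b_i=\varepsilon\,\mathbb E[h_{v_i}\mid\tau,\mathcal G_\tau].$$

By the inequalities of Pinsker and Jensen, this changes the law of $(h_u,\tau,\mathcal G_\tau,y_1,\dots,y_d)$ by at most $\sqrt{\lambda_uM\varepsilon^2/\delta}$ in total variation.

In any experiment with posterior mean $X$,

$$\mathbb E|X|=\max_f\mathbb E[fh_u],\qquad\mathbb EX^2=\max_f\mathbb E[2fh_u-f^2],$$

where $f$ ranges over functions of the observations with values in $[-1,1]$. Both payoffs are bounded. Outside the event $\{U_u\le\tau\}$, which has probability at most $2\delta$, the observations are exactly $(\tau,\mathcal G_\tau,y_1,\dots,y_d)$. So $\alpha_u$ and $Q_u$ exceed their values in the modified experiment by at most $C(\delta+\sqrt{\lambda_uM\varepsilon^2/\delta})$.

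In the modified experiment, Lemma 2 applies conditionally on $(\tau,\mathcal G_\tau)$. This side information is a function of $\mathbf y$ and the genie, so $\mathbb E\sum_ib_i^2\le s_u$. The lemma follows because $a$ and $q$ are concave and increasing. ∎

We next relate the $\alpha_u$ to the error fraction. Suppose $\hat{\mathbf h}$ has error fraction at most $D$. Put

$$L=\langle\hat{\mathbf h},\mathbf h\rangle,\qquad\hat L=\frac1{1-e^{-\tau}}\sum_{v:\,U_v\le\tau}\hat h_vh_v .$$

Then $\mathbb E(L-\hat L)^2\le2n/\delta$ and $|L|\le L\,\mathrm{sgn}\hat L+2|L-\hat L|$. Each $\hat h_u\,\mathrm{sgn}\hat L$ can be computed from $\mathbf y$ and the genie, so its correlation with $h_u$ is at most $\alpha_u$. Thus

$$1-2D\le\frac1n\sum_u\alpha_u+\frac C{\sqrt{n\delta}}.\tag{5}$$

It remains to charge the accuracy of each site to its reads. Fix $\mu\in(0,1)$, and write $K=K(\mu)$ and $g_+=\max\{g,0\}$. Set $g_+(0)=g_+(\infty)=0$ and $q(\infty)=1$. Then

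$$g_+(s)q(t)+g_+(t)q(s)\le K\qquad\text{for all }s,t\in[0,\infty].\tag{6}$$

If both values of $g_+$ are positive, this is the definition of $K$. Otherwise it follows from (2).

Let $\eta\le1/2$ satisfy $M\varepsilon^2\le\eta^4$, and take $\delta=\eta$. Call a site *heavy* if $\lambda_u>1/\eta$ and *light* otherwise. At most $2\rho\eta n$ sites are heavy, and every light site has $e_u\le C\eta$.

Put $\tilde s_u=s_u$ at light sites and $\tilde s_u=\infty$ at heavy sites. Lemma 4 gives $Q_v\le q(\tilde s_v)+C\eta$ for every $v$. For a light site $u$, it therefore gives

$$\begin{aligned}\alpha_u&\le\mu+g_+(s_u)\,s_u+C\eta\\&\le\mu+\varepsilon^2\sum_{\text{reads }\{u,v\}}g_+(\tilde s_u)\,q(\tilde s_v)+C\eta(1+K\lambda_u).\end{aligned}$$

Sum over $u$, using $\alpha_u\le1$ at heavy sites. By (6), the two ends of a read together contribute at most $\varepsilon^2K$. Combining this with (5),

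$$1-2D\le\mu+\rho K+C\eta(1+\rho+\rho K)+\frac C{\sqrt{n\eta}}.\tag{7}$$

The same bound holds for random designs, by conditioning on the design and averaging.

Finally, choose $\mu$ with $(1-2D-\mu)/K>\kappa(D)-\gamma/2$. If $\rho<\kappa(D)-\gamma$, then $1-2D-\mu-\rho K>\gamma K/2$. This contradicts (7) when $\eta$ is small and $n$ is large, which proves part 1.

### B. Sufficient Condition for Recovery

The bound (6) suggests using only reads that join two well-chosen levels of reliability. A *two-tier block* with parameters $(s,t)$ is a simple bipartite graph whose two sides have degrees

$$d_1=\Big\lceil\frac s{q(t)\varepsilon^2}\Big\rceil+1,\qquad d_2=\Big\lceil\frac t{q(s)\varepsilon^2}\Big\rceil+1 .$$

Finite bipartite graphs with any two prescribed degrees at least $2$ and arbitrarily large girth exist [17]. For an integer $\ell$ chosen later, the design and decoder are as follows.

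1. Divide the sites $2,\dots,n$ into finitely many groups, one of which is left idle. Give each other group its own parameters $(s,t)$. Fill it, up to $O(1)$ leftover sites, with disjoint copies of a two-tier block of girth greater than $2\ell+1$.
2. Read every edge of every block once. Also read each pair $\{1,v\}$ once. The decoder estimates $h_1h_v$, so we may assume $h_1=1$.
3. On each directed edge of a block, start with the message $X_{v\to u}=\varepsilon y_{1v}$.
4. Perform $\ell-1$ rounds of belief propagation inside the blocks:
$$X_{v\to u}\leftarrow\tanh\sum_{v'\sim v,\ v'\ne u}\operatorname{artanh}(\varepsilon\,y_{vv'}X_{v'\to v}).$$
5. Output the sign of $\sum_{v\sim u}\operatorname{artanh}(\varepsilon\,y_{uv}X_{v\to u})$ at each site $u$ of a block. Break ties, and guess the idle and leftover sites, at random.

By the girth condition, the output at $u$ is the sign of a posterior mean on a tree of depth $\ell$. We analyze it with the second-moment estimator of [18] while the messages are weak, and with Gaussian density evolution, as in [8], afterwards.

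**Lemma 5.** *Fix $s,t,\zeta>0$, and let $\varepsilon$ be sufficiently small. Consider a rooted tree of depth $\ell$ whose levels alternate between types 1 and 2. Offspring numbers are independent, and are constant or Poisson for each type, with means $\nu_1,\nu_2$ satisfying*

$$0\le\varepsilon^2\nu_1-\frac s{q(t)}\le1,\qquad0\le\varepsilon^2\nu_2-\frac t{q(s)}\le1 .$$

*The vertices carry independent uniform signs, and each edge is read once. The signs at depth $\ell$ are also observed independently through a fixed channel of positive capacity, which may depend on $\varepsilon$. Then, for all large $\ell$, the posterior mean $X$ of the root satisfies $\mathbb E|X|\ge a(s)-\zeta$ for a root of type 1, and $\mathbb E|X|\ge a(t)-\zeta$ for a root of type 2.*

*Proof.* Let $Q_{j,\ell}$ be $\mathbb EX^2$ for a root of type $j$ and depth $\ell$. Put

$$r_\ell=\min\{1,\ Q_{1,\ell}/q(s),\ Q_{2,\ell}/q(t)\},$$

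so that $r_0>0$.

Consider a tree of depth $\ell+1$, and let $x=s$ or $x=t$ according to whether its root has type 1 or 2. The data in the subtrees of the children are independent of the root sign $\xi$. Given those data, Lemma 2 applies with $b_i=\varepsilon X_i$, where $X_i$ is the posterior mean of child $i$ within its subtree. The sum $S=\sum_ib_i^2$ satisfies

$$r_\ell x\le\mathbb ES=O(1),\qquad\operatorname{Var}S\le\varepsilon^2\,\mathbb ES .$$

Since $a$ and $q$ are Hölder continuous of order $1/2$, every $r\le r_\ell$ satisfies

$$\mathbb E|X|\ge a(rx)-O(\sqrt\varepsilon),\qquad\mathbb EX^2\ge q(rx)-O(\sqrt\varepsilon).\tag{8}$$

The implied constants depend only on $s$ and $t$.

For small $r$, use $V=\sum_ib_iy_i$. We have $\mathbb E[XV]=\mathbb E[\xi V]=\mathbb ES$. The number $N$ of children satisfies $\mathbb EN(N-1)\le(\mathbb EN)^2$, so $\mathbb EV^2\le\mathbb ES+(\mathbb ES)^2$. By Cauchy–Schwarz,

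$$\mathbb EX^2\ge\frac{rx}{1+rx}.\tag{9}$$

Fix $\bar r<1$ with $a(\bar rx)>a(x)-\zeta/2$ for both values of $x$. Since $x>q(x)$, there are $r_*\in(0,\bar r)$ and $\theta>1$, independent of $\varepsilon$, such that the right side of (9) is at least $\theta rq(x)$ for $r\le r_*$.

On $[r_*,\bar r]$, strict concavity bounds $q(rx)-rq(x)$ away from zero. After decreasing $\theta>1$ if necessary, (8) gives $\mathbb EX^2\ge\theta rq(x)$ on this interval too, once $\varepsilon$ is small.

Hence $r_{\ell+1}\ge\min\{\theta r_\ell,\bar r\}$, and $r_\ell\ge\bar r$ for all large $\ell$. The first bound in (8) finishes the proof. ∎

A block uses $d_1d_2/(d_1+d_2)$ reads per site, and a fraction $d_2/(d_1+d_2)$ of its sites lie on the first side. As $\varepsilon\to0$, its normalized size tends to

$$\rho(s,t)=\Big(\frac{q(t)}s+\frac{q(s)}t\Big)^{-1}.$$

Apply Lemma 5 with $\nu_j=d_j-1$; the extra neighbor of the root can only help. The average of $\mathbb E[\hat h_uh_u]$ over the block is then asymptotically at least

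$$A(s,t)=\rho(s,t)\Big(a(s)\frac{q(t)}s+a(t)\frac{q(s)}t\Big).$$

These two quantities are tied to the necessary condition by the identity

$$A(s,t)-\mu=\rho(s,t)\,F_\mu(s,t).\tag{10}$$

Let $\mathcal C$ be the convex hull of $(0,0)$ and all points $(\rho(s,t),A(s,t))$. For $b<1$, define

$$f(b)=\inf\{\rho':(\rho',b')\in\mathcal C,\ b'\ge b\}.$$

This function is finite, because $A(s,s)=a(s)\to1$. It is convex, hence continuous, and $f(0)=0$. We claim that $f(1-2D)\le\kappa(D)$.

We may assume $f(1-2D)>0$. A supporting line at $1-2D$ then has the form $b\mapsto(b-\mu)/K'$, with $K'>0$ and $0\le\mu<1-2D$. It lies below $f$, so (10) gives $F_\mu\le K'$ everywhere. The case $\mu=0$ is impossible, since $a(s)q(t)/s$ is unbounded as $s\to0$. Therefore

$$f(1-2D)=\frac{1-2D-\mu}{K'}\le\frac{1-2D-\mu}{K(\mu)}\le\kappa(D).$$

By continuity, $\mathcal C$ contains a point $(\rho',b')$ with $\rho'<\kappa(D)+\gamma$ and $b'>1-2D$. Write it as a finite convex combination, and use the weights as the group proportions in Step 1. The idle group corresponds to $(0,0)$. The reads through site 1 add at most $\varepsilon^2$ to $\rho$. Taking $\varepsilon$ small, then $\ell$ large, and then $n$ large proves part 2. The decoder uses $O(n)$ operations because $\ell$ and the block degrees do not depend on $n$.

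## IV. Uniformly Random Reading

We now return to the sampling rule of [1], in which the pairs are independent and uniform. Define

$$\kappa_{\mathrm U}(D)=\frac{s_D}{2q(s_D)}.$$

This is the value predicted by the fixed-point equation $s=2\rho q(s)$ of [7], and we do not claim the formula as new. We derive it for the present model and loss so that the comparison in Section V is self-contained.

**Theorem 6.** *Fix $D\in(0,1/2)$ and $\gamma>0$. Let $\varepsilon>0$ be sufficiently small and then $n$ sufficiently large. Uniformly random reads allow error fraction at most $D$ only if $\rho\ge\kappa_{\mathrm U}(D)-\gamma$. They do allow it if $\rho\ge\kappa_{\mathrm U}(D)+\gamma$.*

### A. Necessary Condition for Recovery

We may assume $\rho\le\kappa_{\mathrm U}(D)$. For fixed $\varepsilon$, the probability that some pair is read three times is $O(1/n)$. Outside this event, apply Lemma 4 and (5) with $M=2$ and $\delta=\sqrt\varepsilon$.

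Let $\bar s$ and $\bar Q$ be the averages of $s_u$ and $Q_u$ over the sites and the design. By concavity,

$$1-2D\le a(\bar s)+o(1),\qquad\bar Q\le q(\bar s)+o(1),$$

where $o(1)$ refers to $n\to\infty$ followed by $\varepsilon\to0$. Each $\lambda_v$ has mean $2\rho$ and variance at most $2\rho\varepsilon^2$, so

$$\bar s=\frac1n\sum_v\mathbb E[\lambda_vQ_v]\le2\rho\bar Q+\varepsilon\sqrt{2\rho}.$$

Thus $\bar s\ge s_D-o(1)$ and $\bar s\le2\rho q(\bar s)+o(1)$. Since $s/q(s)$ is increasing, $\rho\ge\kappa_{\mathrm U}(D)-o(1)$.

### B. Sufficient Condition for Recovery

Choose $s>s_D$ with $s/(2q(s))<\kappa_{\mathrm U}(D)+\gamma/2$. Choose $\zeta>0$ so that $a(s)-4\zeta>1-2D$ and $\delta:=\gamma\zeta^4/7<1$. The decoder has three steps.

1. Set aside $m_1=\lceil ns/(2q(s)\varepsilon^2)\rceil$ reads for estimation and $m_2=\lfloor\gamma n/(3\varepsilon^2)\rfloor$ other reads for validation.
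2. For each assignment of signs to the first $\lceil\delta n\rceil$ sites, run Steps 4 and 5 of Section III-B on the estimation reads. Start the messages from those sites at the assigned signs, and all other messages at zero.
3. Among the resulting candidates, return the one with the largest score $(\varepsilon m_2)^{-1}\sum y_{uv}\hat h_u\hat h_v$, summed over the validation reads.

As $n\to\infty$, the depth-$\ell$ neighborhood of a random site converges to a Poisson tree with mean offspring $s/(q(s)\varepsilon^2)$. In the limit, each vertex is an assigned site independently with probability $\delta$. Apply Lemma 5 with $t=s$. For small $\varepsilon$, large $\ell$ and large $n$, the candidate from the correct assignment has

$$\mathbb E\langle\hat{\mathbf h},\mathbf h\rangle/n\ge a(s)-2\zeta .$$

Given $\mathbf h$ and the candidates, the score of $\hat{\mathbf h}$ has mean $(\langle\hat{\mathbf h},\mathbf h\rangle/n)^2+O(1/n)$. By Hoeffding's inequality, it deviates from its mean by more than $\zeta^2$ with probability at most

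$$2e^{-m_2\varepsilon^2\zeta^4/2}\le2e^{-\delta n}.$$

There are only $2^{\lceil\delta n\rceil}$ candidates, so with probability $1-o(1)$ no such deviation occurs. The selected candidate then loses at most $2\zeta$ in $|\langle\hat{\mathbf h},\mathbf h\rangle|/n$. Its error fraction is therefore at most $D$ for large $n$, which proves Theorem 6.

**Remark 7.** This decoder takes exponential time. It serves only to identify the information-theoretic constant for uniform reads.

## V. Comparison of the Two Reading Methods

In the high-noise limit, $\kappa(D)$ is the best constant among non-adaptive designs of multiplicity $o(\varepsilon^{-2})$, and $\kappa_{\mathrm U}(D)$ is the constant for uniform reads. Their comparison rests on the following lemma, proved in Appendix C.

**Lemma 8.** *If $0<D\le0.05$, there is $\mu\in(0,1-2D)$ for which $F_\mu$ attains its supremum at $(s_D,s_D)$.*

**Theorem 9.** *For $0<D\le0.05$, we have $\kappa(D)=\kappa_{\mathrm U}(D)$. For $0.2\le D<1/2$, we have $\kappa(D)<\kappa_{\mathrm U}(D)$. Moreover, $\kappa_{\mathrm U}(D)/\kappa(D)\to\infty$ as $D\to1/2$.*

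*Proof.* For every $\mu$,

$$K(\mu)\ge F_\mu(s_D,s_D)=\frac{1-2D-\mu}{\kappa_{\mathrm U}(D)}.$$

Hence $\kappa(D)\le\kappa_{\mathrm U}(D)$, and Lemma 8 gives equality when $D\le0.05$.

For the other claims, recall that

$$\kappa(D)\le s_D=2q(s_D)\,\kappa_{\mathrm U}(D).$$

If $D\ge0.2$, then $s_D<0.71$, and (1) gives $1-q(s_D)\ge e^{-0.355}/\sqrt{1.71}>1/2$. Finally, $q(s_D)\to0$ as $D\to1/2$. ∎

**Remark 10.** Without a restriction on multiplicity, a weaker bound follows from the usual device of revealing all other SNPs. Lemma 2 then gives $\alpha_u\le a(\lambda_u)+C(\delta+\sqrt\varepsilon)$. By (5) and concavity, every non-adaptive design needs $\rho\ge s_D/2-o(1)$ at high noise. By (1),

$$s_D/2=q(s_D)\,\kappa_{\mathrm U}(D)\ge(1-\pi D)\,\kappa_{\mathrm U}(D).$$

So even unlimited repetition saves at most a fraction $\pi D$ of the reads used by uniform sampling.

**Remark 11.** The Fano bound of [1] has order $n/(1-2p)^2$ at high noise. Applying Fano's inequality to the parities gives the correct order $n/(1-2p)^4$, with constant $2(\ln2-H(D))$, where $H$ is the binary entropy. At $D=0.05$ this constant is about $0.99$, and Remark 10 gives about $1.35$. The sharp constant $\kappa(0.05)$ is about $1.6$.

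## VI. Conclusion

We determined the number of two-SNP reads needed to reach a given error fraction at high noise, over all non-adaptive designs of multiplicity $o((1-2p)^{-4})$. The necessary condition comes from a local inequality that limits the contribution of each read, and mixtures of two-tier blocks meet it. In this setting, systematic reading improves the leading constant when the target error is at least 20%, and does not improve it when the target is at most 5%.

We have not located the change of behavior between these two values. We also do not determine the optimal constant at a fixed noise level, for adaptive reading, or for designs with heavily repeated pairs.

## Appendix A: Proof of Lemma 1

The formula for $a'$ is immediate, and it shows that $a$ is increasing and strictly concave.

Let $W$ have density $\frac12\operatorname{sech}(\pi w/2)$. Its characteristic function is $\operatorname{sech}$, and $\mathbb EW^2=1$. The density of $N(s,s)$ relative to $N(0,s)$ is $e^{x-s/2}$, and $(1-\tanh x)e^x=\operatorname{sech}x$. Hence

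$$1-q(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ)=\mathbb E\,e^{-s(1+W^2)/2}.$$

It follows that $q$ increases from $0$ to $1$, is strictly concave, and satisfies $q'(0)=1$ and $-q''\ge q'/2$. In particular $q(s)<s$.

Using $1+w^2\le\cosh(\pi w/2)$, we get

$$q'(s)\le\frac{e^{-s/2}}4\int_{\mathbb R}e^{-sw^2/2}\,dw=\frac\pi2a'(s).$$

Integrating from $s$ to infinity gives the upper bound in (1). The lower bound follows from $\operatorname{sech}x\ge e^{-x^2/2}$. ∎

## Appendix B: Proof of Lemma 2

We have $X=\tanh\Lambda$, where $\Lambda=\sum_iy_i\operatorname{artanh}b_i$. Since $\mathbb E|X|=\mathbb E[\xi\,\mathrm{sgn}X]$ and $\mathbb EX^2=\mathbb E[\xi X]$, symmetry gives

$$\mathbb E|X|=\mathbb E[\mathrm{sgn}\Lambda\mid\xi=1],\qquad\mathbb EX^2=\mathbb E[\tanh\Lambda\mid\xi=1].$$

Given $\xi=1$, the summands of $\Lambda$ are independent and bounded by $C\varepsilon$. Its mean and variance both equal $S(1+O(\varepsilon^2))$, and they are at least $S$ and $3S/4$ respectively. There are three cases.

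1. If $S\le\varepsilon$, then $\mathbb E\Lambda^2\le C\varepsilon$. All four quantities in the lemma are at most $C\sqrt\varepsilon$.
2. If $\varepsilon<S\le1/\varepsilon$, the Berry–Esseen theorem bounds the Kolmogorov distance between $\Lambda$ and $N(S,S)$ by
$$C(\varepsilon/\sqrt S+\varepsilon^2\sqrt S+\varepsilon^2)\le C\sqrt\varepsilon.$$
The claim follows because $\mathrm{sgn}$ and $\tanh$ are bounded and monotone.
3. If $S>1/\varepsilon$, Chebyshev's inequality shows that both $\Lambda$ and an $N(S,S)$ variable exceed $S/2$ with probability at least $1-C\varepsilon$. All four quantities are then at least $1-C\varepsilon$. ∎

## Appendix C: Proof of Lemma 8

Write $\beta=q'/q$. The function $xa'(x)$ decreases for $x\ge1$. We use the values

$$0.842<a(2)<0.843,\qquad0.207<2a'(2)<0.208,\qquad2.7\,a'(2.7)<0.17 .$$

*Choice of $\mu$.* Since $a(s_D)\ge0.9$, we have $s_D>2.7$. Lemma 1 gives $q(s_D)>0.84$ and then $s_D\beta(s_D)<0.32$. Set

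$$\mu=a(s_D)-\frac{s_Da'(s_D)}{1-s_D\beta(s_D)}.$$

Then $0.65<\mu<1-2D$, and direct substitution gives

$$g'(s_D)=-\beta(s_D)\,g(s_D)<0.\tag{11}$$

We have $x^2g'(x)=\mu-[a(x)-xa'(x)]$, and the bracket increases strictly from $0$ to $1$. So $g$ increases up to a unique point $x_0$ and decreases afterwards, with $g(x_0)=a'(x_0)$. Since $a(2)-2a'(2)<0.65$, we have $x_0>2$.

*Existence of a maximizer.* As $t\to\infty$, $g(t)$ is of order $1/t$, while $1-q(t)$ is exponentially small. Thus $F_\mu(x_0,t)>g(x_0)$ for large $t$.

Any pair with $F_\mu(s,t)>g(x_0)$ has $g(s)>0$ and $g(t)>0$. For such a pair, raising a coordinate that is below $x_0$ up to $x_0$ increases $F_\mu$. Also $F_\mu(s,t)\le g(x_0)+1/\max\{s,t\}$. Hence the supremum is attained at some $(s,t)\in[x_0,\infty)^2$.

Define $\varphi=g/q$ and $\psi=-g'/q'$. The maximizer is interior to $(0,\infty)^2$, so both partial derivatives vanish there:

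$$\psi(s)=\varphi(t),\qquad\psi(t)=\varphi(s).\tag{12}$$

On $[x_0,\infty)$ we have $\varphi'<0$. Therefore $s$ and $t$ belong to

$$J=\{x\ge x_0:\psi(x)\le\varphi(x_0)\}.$$

By (11), $s_D>x_0$ and $\psi(s_D)=\varphi(s_D)$, so $s_D\in J$ as well.

*Monotonicity on $J$.* We show that $\psi'+\varphi'>0$ on $J$. Put $k=-g'\ge0$. From $a-\mu=xg$ and $a''=-a'(x+1)/(2x)$, we obtain

$$g=a'+xk,\qquad k'=\frac{x+1}{2x^2}\,a'-\frac{2k}x .$$

Lemma 1 gives $q'\psi'=k'-kq''/q'\ge k'+k/2$. Also $q'\varphi'=-\beta k-\beta^2g$. Hence

$$q'(\psi'+\varphi')\ge a'\Big(\frac{x+1}{2x^2}-\beta^2\Big)+k\Big(\frac12-\frac2x-\beta-x\beta^2\Big).\tag{13}$$

For $x\ge2$, Lemma 1 gives $q(x)>3/4$ and

$$\beta(x)\le\frac{\pi a'(x)}{2q(x)}<\frac1{2x}.\tag{14}$$

For $x\in J$, applying (14) at $x_0$ gives

$$k(x)=\psi(x)q'(x)\le\frac{a'(x_0)}{q(x_0)}\cdot\frac\pi2a'(x)\le\frac{a'(x)}4.$$

By (14), the first parenthesis in (13) exceeds $1/(2x)$, and the second is at least $1/2-11/(4x)$. If this last quantity is nonnegative, the right side of (13) is positive. Otherwise the right side is at least

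$$a'\Big(\frac1{2x}+\frac18-\frac{11}{16x}\Big)=a'\Big(\frac18-\frac3{16x}\Big)>0 .$$

*Identification of the maximizer.* In particular $\psi'>0$ at every point of $J$. So $\psi$ cannot return to the level $\varphi(x_0)$ from above, and $J$ is an interval. Both $\psi+\varphi$ and $\psi-\varphi$ are strictly increasing on it.

By (12), $\psi+\varphi$ takes the same value at $s$ and $t$, so $s=t$. Then $\psi-\varphi$ vanishes at both $s$ and $s_D$, so $s=s_D$. ∎
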